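# A Near-Tight Lower Bound for Minimal-Energy Federated Learning Schedules with Decreasing Marginal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributing the workload of a Federated Learning round with minimal energy requires knowing how much energy the devices consume under different loads. Pilla gave optimal scheduling algorithms for several cost behaviors. For $T$ tasks and $n$ devices with decreasing marginal costs, these algorithms read $O(n)$ cost values when the devices have no upper limits, but up to $\Theta(nT)$ values when they do. We prove that this increase is almost entirely unavoidable. For every $\delta>0$, all sufficiently large $T$, and all $n\ge T^\delta$, finding an optimal schedule takes $nT^{1-\delta}$ cost queries, even with randomization and unlimited computation. The proof uses the non-rigidity of Fourier matrices to build a knapsack instance with few items and almost $T$ packings in convex position. We also show that some loss in the lower bound is necessary: an algorithm running in time $O(nT\log n)$ needs only $O(nT/2^{c\sqrt{\log(T/n)}})$ queries, for a constant $c>0$. The same construction determines the exponent of $1/\eta$ in the query complexity of $(1+\eta)$-approximation.

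## 1 Introduction

In Federated Learning (FL), a server divides each training round among devices with different hardware. The energy spent in the round depends on how many mini-batches each device receives. Pilla [1] formalized this decision as the Minimal Cost FL Schedule problem, in which $T$ identical tasks are split among $n$ resources, each with its own cost function and load limits.

The values of these functions come from measurements, so it matters how many of them a scheduler needs. With increasing marginal costs, $O(n\log T)$ values are enough [2]. With decreasing marginal costs and no upper limits, the algorithm MarDecUn of [1] uses $O(n)$ values. **Once upper limits are present, the algorithm MarDec of [1] reads the whole cost table** and takes time $O(Tn^2)$.

This looks wasteful. Some optimal schedule leaves every resource but one at a limit, and a concave function attains its minimum at an end of its range. One could therefore hope for a number of queries polynomial in $n$ and $\log T$, or at least close to $n+T$.

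We show that neither is possible. **The number of cost values read by MarDec cannot be reduced by any fixed power of $T$**, even when $n$ is an arbitrarily small power of $T$. The bound needs no complexity assumption. Our contributions are the following:

- ⋆ We prove that $nT^{1-\delta}$ queries are necessary for every fixed $\delta>0$ and $n\ge T^\delta$, even with integer costs of at most $T^2$ (Theorem 1);
- ⋆ We give an algorithm whose running time, $O(nT\log n)$, nearly matches this bound. It saves a factor $2^{\Omega(\sqrt{\log(T/n)})}$ in queries, so no lower bound of the form $nT/\mathrm{polylog}\,T$ holds for $n\le T^{1-\delta}$ (Theorem 2); and
- ⋆ We show that a $(1+\eta)$-approximation takes about $n/\sqrt\eta$ queries (Theorem 3).

Section 2 reviews earlier work, and Section 3 defines the query model. Section 4 proves the lower bound. Section 5 presents the improvements that remain possible, and Section 6 concludes.

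## 2 Related Work

We discuss algorithms for workload distribution, lower bounds for knapsack problems, and the two areas that supply our tools.

### 2.1 Workload Distribution

The allocation problem with convex costs has matching upper and lower bounds [2], [3]. With concave costs and upper limits it is NP-hard, and it has been studied as the concave knapsack problem [4]. Burke et al. [5] give an approximation scheme for its continuous version. Malaguti et al. [6] study a related knapsack problem in which splitting an item is penalized. Rote [7] and Magnanti and Stratila [8] bound the number of linear pieces needed to approximate a concave function.

The difficulty of learning a concave function does not by itself give a lower bound for scheduling. One also needs an instance in which many loads of the same resource compete for the optimum. We know of no earlier query lower bound of this kind.

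### 2.2 Lower Bounds for Knapsack Problems

Fixed-charge costs are concave, so our problem inherits the conditional hardness of Subset Sum and 0-1 Knapsack. Abboud et al. [9] exclude time $T^{1-\delta}2^{o(n)}$ under the Strong Exponential Time Hypothesis. This leaves a running time near $n+T$ open.

Cygan et al. [10] and Künnemann et al. [11] exclude time $(n+T)^{2-\delta}$ under the $(\min,+)$-convolution hypothesis, which concerns $n$ close to $T$. As Seddighin and Seddighin [12] report, that hypothesis has been refuted for polynomially bounded integers. Knapsack with such profits can now be solved in time $\tilde O(n+T^{2-\mu})$ for some $\mu>0$.

Our bound is unconditional and covers every polynomial relation between $n$ and $T$. For $n=\Theta(T)$, it shows that scheduling with tabulated concave costs is polynomially harder than 0-1 Knapsack on numbers of comparable size.

### 2.3 Parametric Optimization and Matrix Rigidity

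Carstensen [13] constructed parametric 0-1 programs in $N$ variables with $2^{\Omega(\sqrt N)}$ breakpoints. Parametric shortest paths can have $N^{\Theta(\log N)}$ breakpoints; the upper bound is due to Gusfield [14], and [15] reviews the lower bounds. Hrubeš and Yehudayoff [16] relate such counts to algebraic complexity. These results count breakpoints in terms of the number of variables. We need their number to be almost equal to the *numerical capacity* of the instance.

Our tool for this is matrix non-rigidity, a notion due to Valiant [17]. Following Alman and Williams [18], Dvir and Liu [19] proved that a Fourier matrix is the sum of a low-rank matrix and a sparse matrix. This is the only deep result that we import.

## 3 Definition of the Query Problem

We follow the model of [1]. Resource $i\in\{1,\dots,n\}$ has integer limits $0\le L_i\le U_i$ and a cost function $C_i:\{L_i,\dots,U_i\}\to\mathbb R_{\ge0}$. A **schedule** is an integer vector $(x_1,\dots,x_n)$ with $L_i\le x_i\le U_i$ and $\sum_i x_i=T$. It is optimal if it minimizes $\sum_i C_i(x_i)$.

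All instances in this paper are feasible and have **decreasing marginal costs**. This means that $C_i(x)-C_i(x-1)$ is nonnegative and nonincreasing in $x$.

**Definition 1 (Query model).** An algorithm receives $T$ and all limits. A *query* $(i,x)$ returns $C_i(x)$. The algorithm solves the problem with $Q$ queries if, on every instance, it makes at most $Q$ queries and returns an optimal schedule with probability at least $2/3$.

A query lower bound is also a time lower bound when the costs are stored in a table with random access.

For numbers $w_i$ and a set $S$, we write $w(S)=\sum_{i\in S}w_i$. Logarithms are in base 2. Table 1 lists the main symbols of the construction.

**Table 1.** Main notation of Section 4.

| Symbol | Meaning |
|---|---|
| $M$ | Scale of a gadget. |
| $w_i,\ a_i,\ c_i$ | Weight, offset, and cost of item $i$. |
| $W$ | Weight of a packing. |
| $S_1,\dots,S_K$ | Packings in convex position. |
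| $k,\ q$ | Number of digits and bound on each digit. |
| $Y,\ Z$ | Subspaces of $\mathbb Q^k$ of small codimension. |
| $H_j$ | Digits stored by item class $j$. |

### 3.1 Problem Example

Let $T=5$, with all lower limits equal to zero. Resources 1 and 2 accept two tasks each, and they cost 4 and 8, respectively, whenever they are used. Resource 3 accepts up to five tasks, with costs $0,6,10,14,16,18$.

The schedules $(2,2,1)$, $(2,0,3)$, and $(0,0,5)$ all have the optimal cost 18. Lowering any one of $C_3(1)$, $C_3(3)$, or $C_3(5)$ by one keeps the marginal costs decreasing and makes the corresponding schedule the only optimum. A scheduler must therefore search among these values. With many copies of resource 3, it must search every copy.

This pattern creates only one tied load per fixed-charge resource, so it cannot give a bound above order $n^2$. We will create almost $T$ tied loads with a tiny power of $T$ such resources.

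## 4 Lower Bound from a Knapsack Construction

We first define the knapsack instance that we need. We then derive a sparse identity for polynomial multiplication, use it to build the instance, and transform the instance into a scheduling problem.

### 4.1 Packings in Convex Position

**Definition 2 (Gadget).** An $(M,\varepsilon)$-*gadget* consists of an integer $W$ and at most $M^\varepsilon$ items with integers $w_i,a_i,c_i$ such that

$$1\le w_i\le W\le M^\varepsilon,\qquad \sum_i|a_i|\le M,\qquad \sum_i|c_i|\le M^2 .$$

A set $S$ of items is a *packing* if $w(S)=W$. We require $K\ge M^{1-\varepsilon}$ packings $S_1,\dots,S_K$ with distinct values $a(S_h)$, and integers $\mu_h$ with $|\mu_h|<M$, such that every packing $S$ and every $h$ satisfy

$$c(S)\ge c(S_h)+\mu_h\big(a(S)-a(S_h)\big)+\big|a(S)-a(S_h)\big|. \tag{1}$$

The natural plan is to make $c(S)$ resemble $a(S)^2$. Squaring a number involves products of all pairs of its digits, whereas $c$ is additive over items. An item can account for the products of the digits that it stores. However, having few items limits each item to a small fraction of the digits, and a small $W$ allows far fewer linear constraints than there are digits. In particular, we cannot impose one constraint per digit to make its copies agree.

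The identity proved next removes both obstacles. After a few linear constraints, only a sparse set of products is needed, and the costs alone will force the copies to agree.

### 4.2 A Sparse Identity for Polynomial Multiplication

Vectors are indexed from zero. For a vector $u$ and an indeterminate $\tau$, we write $u(\tau)=\sum_s u_s\tau^s$. Let $F_N=(\omega^{ij})_{0\le i,j<N}$, where $\omega=\exp(2\pi\sqrt{-1}/N)$. The following is a weak form of [19, Theorem 1.10].

**Fact 1 (Dvir and Liu).** For every $\zeta>0$ and all sufficiently large $N$, there are complex matrices $F',F''$ with $F_N=F'+F''$ such that $F'$ has rank at most $\zeta N$ and $F''$ has at most $N^\zeta$ nonzero entries in each row and each column.

We need a statement over $\mathbb Q$. Lemma 1 obtains one by combining the diagonalization argument of [19, Lemma 2.21] with half-filled blocks of coefficients, as used in Schönhage–Strassen multiplication [20]. Given an integer $e$, a **chunk** is an index set of the form $\{em,\dots,em+e-1\}$.

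**Lemma 1 (Sparse products).** Fix $\gamma>0$ and an integer $g\ge2$. For every sufficiently large integer $b$, there is an integer $e\ge1$ with the following property. For each $\ell\in\{b,b^2,\dots,b^{g-1}\}$, there are a subspace $Z_\ell\subseteq\mathbb Q^{e\ell}$ of codimension at most $\gamma e\ell$ and a matrix $G_\ell$ over $\mathbb Q[\tau]$ such that

$$y(\tau)u(\tau)=y^{\top}G_\ell\,u\qquad\text{for all }y,u\in Z_\ell .$$

The entries of $G_\ell$ have degree at most $2e\ell-2$. The rows of any one chunk have their nonzero entries in at most $b$ chunks of columns.

*Proof.* Apply Fact 1 with $N=2\ell\le b^g$ and $\zeta=\min\{\gamma/4,1/(2g)\}$. Then $F'$ has rank at most $\gamma\ell/2$, and $F''$ has at most $\sqrt b$ nonzero entries per row and column.

The rank bound and the zero pattern are polynomial equations with algebraic coefficients in the entries of $F''$. By the Nullstellensatz, we may take these entries to be algebraic. Let $\mathbb Q(\alpha)$ be a number field containing $\sqrt{-1}$ and all entries of $F'$ and $F''$, for all the values of $\ell$. Its degree is even, and we call it $2e$.

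For $u\in\mathbb Q^{e\ell}$, define $\hat u\in\mathbb Q(\alpha)^{2\ell}$ by $\hat u_m=\sum_{i<e}u_{em+i}\alpha^i$ for $m<\ell$, and $\hat u_m=0$ otherwise. Set $Z_\ell=\{u:F'\hat u=0\}$. Its codimension over $\mathbb Q$ is at most $2e\cdot\gamma\ell/2=\gamma e\ell$. For $y,u\in Z_\ell$ and $0\le m\le2\ell-2$, Fourier inversion gives

$$\sum_{m_1+m_2=m}\hat y_{m_1}\hat u_{m_2}=\frac1{2\ell}\sum_{j<2\ell}\omega^{-jm}\,(F''\hat y)_j\,(F''\hat u)_j. \tag{2}$$

Let $\psi:\mathbb Q(\alpha)\to\mathbb Q[\tau]$ be the $\mathbb Q$-linear map with $\psi(\alpha^i)=\tau^i$ for $0\le i\le 2e-2$ and $\psi(\alpha^{2e-1})=0$. A product $\hat y_{m_1}\hat u_{m_2}$ involves only powers of $\alpha$ up to $2e-2$. Hence applying $\psi$ to (2), multiplying by $\tau^{em}$, and summing over $m$ turns the left side into $y(\tau)u(\tau)$.

The right side becomes a $\mathbb Q$-bilinear map on all of $\mathbb Q^{e\ell}$, with values of degree at most $2e\ell-2$. Let $G_\ell$ be its matrix. It couples chunks $m_1$ and $m_2$ only if some row of $F''$ is nonzero in both columns $m_1$ and $m_2$. For each $m_1$, this leaves at most $b$ choices of $m_2$. ∎

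Sparsity is not yet enough. A class that stores a digit must also store the digits on which it depends, then their dependencies, and so on. Lemma 2 keeps these chains short.

**Lemma 2 (Identity with short dependencies).** For every $\varepsilon\in(0,1)$, there are an integer $k\ge2$, subspaces $Y,Z\subseteq\mathbb Q^k$ of codimension at most $\varepsilon k$, matrices $B,E\in\mathbb Q[\tau]^{k\times k}$, and index sets $H_0,\dots,H_{k-1}$ such that:

(a) for all $y\in Y$ and $u\in Z$,
$$y(\tau)u(\tau)=\sum_t\tau^{2t}y_tu_t+y^\top Bu+y^\top Eu;$$

(b) $B_{ts}$ is divisible by $\tau^{2s+1}$ and has degree at most $2k$, and $E_{ts}$ is divisible by $\tau^{2t+1}$;

(c) $j\in H_j$ and $|H_j|\le\varepsilon k$, and if $t\in H_j$ and $B_{ts}\ne0$, then $s\in H_j$.

*Proof.* Set $r=\lceil2/\varepsilon\rceil$, $g=4r+1$, and $\gamma=\varepsilon/(2g)$. Choose a multiple $b$ of $r$ that is large enough for Lemma 1 and satisfies $\varepsilon b\ge(2rg)^{2r}$. In particular, $b\ge2r$. Take $e$ from Lemma 1, and set $k=eb^g$ and $P=k/r$. Note that $P$ is a multiple of $e$.

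*Step 1: the products with $s<t$.* For $1\le i\le g$, divide $\{0,\dots,k-1\}$ into consecutive *level-$i$ blocks* of length $eb^i$. Let $Z$ consist of the vectors whose restriction to every level-$i$ block lies in $Z_{b^i}$, for every $i<g$. Its codimension is at most $g\gamma k=\varepsilon k/2$.

Call two blocks of the same level *close* if they are equal or adjacent. Close blocks have close parents, and level $g$ has only one block. So each pair $s<t$ falls into exactly one of two cases, which we use to define a matrix $A$.

- The level-1 blocks of $s$ and $t$ are close. We set $A_{ts}=\tau^{s+t}$.
- For a unique $i<g$, the level-$i$ blocks $J\ni s$ and $J'\ni t$ are not close, but their parents are. We set the whole submatrix of $A$ on $J'\times J$ to $\tau^{\min J+\min J'}G_{b^i}$.

All entries with $s\ge t$ are zero. By Lemma 1,

$$\sum_{s<t}\tau^{s+t}y_tu_s=y^\top Au\qquad\text{for }y,u\in Z. \tag{3}$$

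The entries of $A$ have degree at most $2k$. We record three further properties.

(A1) $A_{ts}$ is divisible by $\tau^{2s+1}$. This is clear in the first case. In the second, $\min J'\ge\min J+2|J|$, so $\min J+\min J'>2s$.

(A2) Every monomial of $A_{ts}$ has degree greater than $s+t-P$. Indeed, in the second case $|J|=|J'|\le k/b\le P/2$.

(A3) The rows of one chunk have nonzero entries in at most $2gb^2$ chunks. The first case contributes $2b$ chunks. In the second, each level contributes at most $2b$ blocks $J$, with at most $b$ chunks from each.

*Step 2: removing dependencies between nearby digits.* Define

$$Y=\Big\{y\in Z:\ \sum_{t\equiv i\ (\mathrm{mod}\ P)}y_t=0\ \text{ for }0\le i<P\Big\}.$$

Its codimension is at most $\varepsilon k/2+P\le\varepsilon k$.

Write $A=A'+A''$, where $A'$ keeps the entries with $t-s\le P/2$ and $A''$ keeps the others. Below, terms with an index out of range are omitted. Every $y\in Y$ satisfies $y_t=-\sum_{j\ne0}y_{t+jP}$, and therefore

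$$y^\top A'u=-\sum_t y_t\sum_{j\ne0}(A'u)_{t+jP}. \tag{4}$$

Set

$$B_{ts}=A''_{ts}-\sum_{j\ge1}A'_{t-jP,\,s},\qquad E_{ts}=\tau^{s+t}\,\mathbf 1[s>t]-\sum_{j\ge1}A'_{t+jP,\,s}.$$

Equations (3) and (4) give (a). The part of (b) about $B$ follows from (A1) and the degree bound on $A$.

For $E$, the first term is divisible by $\tau^{2t+1}$. A nonzero entry $A'_{t's}$ with $t'\ge t+P$ has $s\ge t'-P/2$. By (A2), its monomials have degree greater than $2t'-3P/2>2t$. This proves (b).

*Step 3: the sets $H_j$.* Draw an arc from $t$ to $s$ whenever $B_{ts}\ne0$. Let $H_j$ be the set of indices reachable from $j$, including $j$.

Every arc has $t-s>P/2$, so every path has fewer than $2r$ arcs. Shifting by $P$ maps chunks to chunks. By (A3), the arcs leaving one chunk therefore enter at most $\Delta=2rgb^2$ chunks. Hence

$$|H_j|\le e\sum_{i<2r}\Delta^i\le e\Delta^{2r}=(2rg)^{2r}\,k/b\le\varepsilon k. \qquad ∎$$

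### 4.3 Construction of the Gadget

**Lemma 3.** For every $\varepsilon\in(0,1)$ and every sufficiently large integer $M$, an $(M,\varepsilon)$-gadget exists.

*Proof.* Apply Lemma 2 with $\varepsilon'=\varepsilon/5$. All objects that it provides are now fixed, and constants in asymptotic notation may depend on them. Let $\Gamma\ge1$ be an integer that bounds the sum of the absolute values of the coefficients of each entry of $B$ and $E$. Set

$$q=\big\lfloor M^{1/((1+3\varepsilon')k)}\big\rfloor,\qquad \theta=8k\Gamma q,$$

and evaluate all polynomials at $\tau=1/\theta$. By Lemma 2(b), every $v\in[-q,q]^k$ satisfies

$$|(B^\top v)_t|\le\tau^{2t}/8\quad\text{and}\quad|(Ev)_t|\le\tau^{2t}/8, \tag{5}$$

because both left sides are at most $kq\Gamma\tau^{2t+1}$.

*Items.* There are $k$ classes. Class $j$ has one item $(j,\xi)$ for each integer vector $\xi\in[-q,q]^k$ supported on $H_j$. This gives $O(q^{\varepsilon'k})$ items. Let $D$ be four times a common denominator of the coefficients of $B$, and define

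$$f(\xi)=\tfrac12\sum_t\tau^{2t}\xi_t^2+\xi^\top B\xi,\qquad a_{(j,\xi)}=\theta^k\xi(\tau),\qquad c_{(j,\xi)}=D\theta^{2k}f(\xi).$$

The offsets and costs are integers.

*Weights.* We choose the weights so that the packings are exactly the sets

$$\{(j,\xi^j):0\le j<k\}\quad\text{with}\quad\sum_j\xi^j\in Y. \tag{6}$$

This is the usual aggregation of equations. Write $Y=\ker\Phi$ for an integer matrix $\Phi$ with $d\le\varepsilon'k$ rows. Take an integer $\rho=O(q)$ larger than $k\|\Phi\xi\|_\infty$ for all items. Define

$$\chi(j,\xi)=(k+1)^j+(k+1)^k\sum_{i<d}\rho^i(\Phi\xi)_i,\qquad \chi^*=\sum_{j<k}(k+1)^j .$$

Let $N_0=O(q^{\varepsilon'k})$ be the maximum of $\chi^*$ and all $|\chi(j,\xi)|$. Set

$$w_{(j,\xi)}=(k+3)N_0+\chi(j,\xi),\qquad W=k(k+3)N_0+\chi^* .$$

Each weight lies between $(k+2)N_0$ and $(k+4)N_0\le W$. Since $(k-1)(k+4)N_0<W<(k+1)(k+2)N_0$, a packing has exactly $k$ items, and their values of $\chi$ sum to $\chi^*$.

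Reduce this equation modulo $(k+1)^k$ and compare digits in base $k+1$. This shows that each class occurs once. What remains is $\sum_i\rho^i(\Phi\sum_j\xi^j)_i=0$. Its coefficients are integers of absolute value less than $\rho$, so they all vanish. Conversely, every set (6) has weight $W$.

*Distinguished packings.* Let $m_t\in\{1,\dots,k\}$ be the number of sets $H_j$ that contain $t$. Call an integer vector $u\in[-q,q]^k$ *good* if $u\in Z$ and $(m_tu_t)_t\in Y$. These two conditions define a fixed rational subspace of dimension at least $(1-2\varepsilon')k$. There are thus $\Omega(q^{(1-2\varepsilon')k})$ good vectors.

For a good $u$, let $u^j$ agree with $u$ on $H_j$ and vanish elsewhere. Then $S_u=\{(j,u^j)\}_j$ is a packing, with

$$a(S_u)=\sum_t m_tu_t\theta^{k-t}.$$

These values are distinct for distinct $u$, because $|m_t(u_t-u'_t)|\le2kq<\theta$. We assign to $S_u$ the integer $\mu_u=D\theta^ku(\tau)$.

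*Inequality (1).* Let $S=\{(j,\xi^j)\}_j$ be any packing. Put $v^j=\xi^j-u^j$ and $y=\sum_jv^j$. By (6), $y\in Y$. Expanding $f$ gives

$$f(\xi^j)-f(u^j)=\tfrac12\sum_t\tau^{2t}(v^j_t)^2+(\xi^j)^\top Bv^j+\sum_t\tau^{2t}v^j_tu_t+(v^j)^\top Bu .$$

Here we replaced $u^j$ by $u$ in the last two terms. This is valid because $v^j$ is supported on $H_j$, and $H_j$ is closed in the sense of Lemma 2(c).

Sum over $j$. By Lemma 2(a), the last two terms add up to $y(\tau)u(\tau)-y^\top Eu$. Therefore

$$
\begin{aligned}
\sum_j\big(f(\xi^j)-f(u^j)\big)-u(\tau)y(\tau)
&=\sum_{j,t}\Big[\tfrac12\tau^{2t}(v^j_t)^2+v^j_t\big((B^\top\xi^j)_t-(Eu)_t\big)\Big]\\
&\ge\tfrac14\sum_{j,t}\tau^{2t}|v^j_t| .
\end{aligned}
$$

The inequality uses (5) and the integrality of $v^j_t$. We have $a(S)-a(S_u)=\theta^ky(\tau)$ and $D\ge4$, so multiplying by $D\theta^{2k}$ yields

$$c(S)-c(S_u)-\mu_u\big(a(S)-a(S_u)\big)\ge\sum_{j,t}\theta^{2(k-t)}|v^j_t|\ge\big|a(S)-a(S_u)\big| .$$

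*Sizes.* Each offset and each $\mu_u$ is $O(q^{k+1})$ in absolute value, and each cost is $O(q^{2k+2})$. Also, $\varepsilon'k\ge|H_0|\ge1$. Hence $|\mu_u|=o(M)$ and

$$\sum_i|a_i|=O(q^{(1+2\varepsilon')k})=o(M),\qquad\sum_i|c_i|=O(q^{(2+3\varepsilon')k})=o(M^2).$$

Both $W$ and the number of items are $O(q^{\varepsilon'k})=o(M^\varepsilon)$. Finally, $K=\Omega(M^{(1-2\varepsilon')/(1+3\varepsilon')})$, and this exponent exceeds $1-5\varepsilon'=1-\varepsilon$. ∎

### 4.4 Transformation from Knapsack to Scheduling Problem

Given a gadget, define

$$\varphi(z)=\max_h\Big\{c(S_h)+\mu_h\big(z-a(S_h)\big)+\big|z-a(S_h)\big|\Big\}.$$

This function is convex, $M$-Lipschitz, and integral on the integers. By (1), every packing satisfies $c(S)\ge\varphi(a(S))$, with equality for each $S_h$. At $z=a(S_h)$, the $h$-th term of the maximum gives

$$\varphi(z+1)-2\varphi(z)+\varphi(z-1)\ge2. \tag{7}$$

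The **base instance** has $T_0=24MW+2M$ tasks, zero lower limits, and two kinds of resources.

- Each item $i$ gives an *item resource* with upper limit $U_i=24Mw_i-a_i>0$. It costs $0$ when idle. For every positive load, it costs $\kappa_i=12M^2w_i+c_i-2Ma_i>0$.
- Every other resource is a *probe*, with upper limit $T_0$ and cost
$$C(x)=2Mx-\varphi(x-2M)+\varphi(-2M).$$

We have $C(0)=0$, and the marginal costs of $C$ are nonincreasing and lie in $[M,3M]$. By (7), they drop by at least 2 after each of the $K$ loads

$$z_h=2M+a(S_h)\in[M,3M].$$

For a probe $p$ and an index $h$, the instance $I_{p,h}$ is obtained by lowering the single value $C_p(z_h)$ by one. This lowers the marginal cost of task $z_h$ by one and raises that of task $z_h+1$ by one. Because of the drop of 2, the instance $I_{p,h}$ still has decreasing marginal costs.

#### 4.4.1 Proof of the lower bound

Lemma 4 shows that all loads $z_h$ are tied in the base instance. Lemma 5 shows that the instances $I_{p,h}$ require different answers. Theorem 1 then counts queries.

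**Lemma 4.** The optimal cost of the base instance is $V=12M^2W+4M^2+\varphi(-2M)$. For every $p$ and $h$, it is attained by filling the resources of $S_h$ and giving $z_h$ tasks to $p$.

*Proof.* By the Lipschitz bound, $\varphi(-2M)\le c(S_1)+3M^2\le4M^2$. Thus $V\le12M^2W+8M^2$.

Take any schedule, and let $S$ be the set of item resources that it uses. They cost $\kappa(S)\ge12M^2w(S)-3M^2$. The probes receive a total load

$$x\ge T_0-U(S)=24M\big(W-w(S)\big)+2M+a(S).$$

They cost at least $C(x)\ge Mx$, since $C$ is concave with $C(0)=0$ and hence subadditive. There are three cases.

- If $w(S)>W$, the cost is at least $12M^2W+9M^2>V$.
- If $w(S)=W-j$ with $j\ge1$, the cost is at least
$$12M^2(W-j)-3M^2+M(24Mj+M)\ge12M^2W+10M^2>V.$$
- If $w(S)=W$, the cost is at least
$$\kappa(S)+C\big(2M+a(S)\big)=V+c(S)-\varphi(a(S))\ge V.$$

The schedules in the statement attain equality in the last case. ∎

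**Lemma 5.** The optimal cost of $I_{p,h}$ is $V-1$. Every optimal schedule of $I_{p,h}$ gives $z_h$ tasks to $p$ and none to the other probes.

*Proof.* Relative to the base instance, schedules with $x_p=z_h$ become cheaper by one, and all others keep their cost. By Lemma 4, the optimum is $V-1$, and an optimal schedule has $x_p=z_h$ and base cost $V$.

Suppose that another probe receives $x\ge1$ tasks. The marginal cost of task $z_h+1$ is strictly smaller than that of task 1, so concavity gives $C(z_h+x)<C(z_h)+C(x)$. Moving these $x$ tasks to $p$ gives a base cost below $V$, which contradicts Lemma 4. ∎

**Theorem 1.** For every $\delta\in(0,1)$, all sufficiently large $T$, and all $n\ge T^\delta$, solving the problem with $n$ resources and $T$ tasks requires at least $nT^{1-\delta}$ queries. This holds even if all costs are integers in $[0,T^2]$.

*Proof.* Apply Lemma 3 with $\varepsilon=\delta/3$ and $M=\lfloor T^{1-\varepsilon}\rfloor$. For large $T$, we have

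$$T_0\le26M^{1+\varepsilon}\le T,\qquad K\ge T^{1-2\varepsilon},$$

and there are at most $n/2$ items. Complete the base instance to $n$ resources with $m\ge n/2$ probes. All costs, and also $V$, are at most $T_0^2$.

To obtain exactly $T$ tasks, shift both limits and the domain of the cost function of one item resource by $T-T_0$. This gives an equivalent instance.

Consider an algorithm with $Q$ queries, fix its random choices, and run it on the base instance. Unless this run queries $(p,z_h)$, the algorithm returns the same schedule on $I_{p,h}$. By Lemma 5, that schedule is optimal for at most one pair $(p,h)$. So the algorithm is correct on at most $Q+1$ of the $mK$ instances $I_{p,h}$.

Averaging over the random choices gives

$$Q+1\ge\tfrac23mK\ge\tfrac13nT^{1-2\delta/3}.$$

For large $T$, this implies $Q\ge nT^{1-\delta}$. ∎

## 5 Optimizations Allowed by the Lower Bound

Theorem 1 leaves room for a faster algorithm than MarDec and for a subpolynomial saving in queries. Section 5.1 obtains both, and Section 5.2 treats approximate schedules.

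For the algorithms we assume $T>n\ge2$ and remove lower limits as in [1, Section 5.2]. After $n$ queries, we may assume $L_i=0$ and $C_i(0)=0$. We also truncate the upper limits at the remaining workload and discard resources with $U_i=0$.

### 5.1 Querying Only Hull Vertices (MarHull)

Let $c_i=C_i(U_i)$. For a resource $j$ and $0\le x\le U_j$, define

$$F_j(x)=\min\{c(S):\ j\notin S,\ U(S)=T-x\},$$

with value $\infty$ if there is no such set. In effect, MarDec evaluates $F_j(x)+C_j(x)$ for every $x$. Algorithm 1 does so only at the vertices of the lower convex hull of the finite points $(x,F_j(x))$.

**Algorithm 1: MarHull.**

1. Query $c_i=C_i(U_i)$ for every resource $i$.
2. Compute the table $F_j$ and its lower convex hull for every resource $j$.
3. Query $C_j(x)$ at every vertex $(x,F_j(x))$ of every hull.
4. Choose the queried pair $(j,x)$ from step 3 that minimizes $F_j(x)+C_j(x)$.
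5. Give $x$ tasks to $j$, and fill a set of resources attaining $F_j(x)$.

Step 2 uses the standard divide-and-conquer method for leaving out one item. We split the resources into halves, add one half to the current knapsack table, and recurse on the other half. We then repeat with the halves exchanged. Each resource is added $O(\log n)$ times, in time $O(T)$ each. The hulls and step 5 take time $O(nT)$ in total, so MarHull runs in time $O(nT\log n)$.

#### 5.1.1 Proof of optimality and of the query bound

Lemma 6 proves that the omitted queries are unnecessary. Lemma 7 bounds the remaining ones, by combining rounding with Gusfield's halving argument [14].

**Lemma 6.** MarHull returns an optimal schedule.

*Proof.* Suppose two resources lie strictly between their limits. The total cost is a concave function of the number of tasks moved from one to the other. We can thus move tasks in some direction, without increasing the cost, until one of them reaches a limit. As in [1], it follows that the optimal cost is $\min_{j,x}\big(F_j(x)+C_j(x)\big)$.

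Between two consecutive hull vertices, both $F_j$ and $C_j$ lie on or above their chords. So the minimum for each $j$ is attained at a hull vertex. ∎

**Lemma 7.** Consider at most $n$ items with integer sizes $U_i\in[1,T]$ and real costs $c_i$, and an interval $I\subseteq[0,T]$. For every integer $p\ge2$, the lower convex hull of $\{(U(S),c(S)):U(S)\in I\}$ has at most

$$2T/p+2+n\,2^{O(\log^2p)}$$

vertices.

*Proof.* Let $D=T/p$. At most $2D+2$ vertices have their first coordinate within distance $D$ of an end of $I$. We count the other vertices.

Call an item *small* if $U_i\le D$ and *large* otherwise. Give each large item the rounded size $\lfloor pU_i/D\rfloor\in[p,p^2]$. A set of large items with rounded total $\sigma\le p^2$ has at most $p$ items, so its true size lies in $[\sigma D/p,\ \sigma D/p+D]$. Let $f_\sigma(\mu)$ be the minimum of $c(S)-\mu U(S)$ over these sets, when there are any. Let

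$$g(\mu)=\sum_{i\text{ small}}\min\{0,\ c_i-\mu U_i\}.$$

These functions are concave and piecewise linear, and $g$ has at most $n+1$ pieces.

Take a vertex $(U(S),c(S))$ farther than $D$ from both ends of $I$. It minimizes $c-\mu U$ for all $\mu$ in some open interval. Let $\sigma\le p^2$ be the rounded total of the large items of $S$.

Adding or removing one small item keeps the size in $I$. So does replacing the large items by another set of rounded total $\sigma$. Hence

$$c(S)-\mu U(S)=g(\mu)+f_\sigma(\mu)$$

on that interval. Distinct vertices thus give distinct linear pieces of the at most $p^2+1$ functions $g+f_\sigma$.

It remains to bound the number of pieces of $f_\sigma$. Divide the large items into at most $p^2$ groups by rounded size. Within one group of $n'$ items, a rounded total fixes the number $j\le p$ of chosen items. The best choice consists of the $j$ items with the smallest values $c_i-\mu U_i$.

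Rank the items of the group by true size. As $\mu$ grows, chosen items are replaced only by strictly larger ones, so each change increases the sum of their ranks. The function of this group therefore has at most $pn'+1\le2pn'$ pieces.

Now merge the groups along a binary tree of depth $\lceil2\log p\rceil$. At each node, the function for a given rounded total is the minimum of at most $p^2+1$ sums, each with one function from each child. A sum or minimum of concave piecewise-linear functions has no more pieces than its arguments have together. By induction, $f_\sigma$ has at most

$$2pn\,(p^2+1)^{\lceil2\log p\rceil}=n\,2^{O(\log^2p)}$$

pieces. Adding the pieces of $g$ and summing over $\sigma$ proves the lemma. ∎

**Theorem 2.** There is a constant $c>0$ such that MarHull finds an optimal schedule in time $O(nT\log n)$ with $O\big(nT/2^{c\sqrt{\log(T/n)}}\big)$ queries.

*Proof.* Optimality is Lemma 6, and the running time was shown above. Up to a reflection, each hull in step 2 is of the kind in Lemma 7, with an interval contained in $[0,T]$ for the original workload $T$.

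Take $p=\lceil2^{c\sqrt{\log(T/n)}}\rceil$ with $c$ small enough that the last term of Lemma 7 is $O(\sqrt{nT})$. Each hull then has $O(T/2^{c\sqrt{\log(T/n)}})$ vertices. There are at most $n$ hulls and $2n$ other queries. ∎

### 5.2 Approximate Schedules

Energy measurements have limited precision, so a schedule within a factor $1+\eta$ of the optimum may be acceptable. The small costs in Theorem 1 let us handle this case too. The upper bound below is a discrete form of the usual piecewise-linear approximation [7], [8].

**Theorem 3.** For $\eta\in(0,1)$, a $(1+\eta)$-approximate schedule can be found with $O(n\eta^{-1/2}\log^2T)$ queries. Conversely, fix $\delta\in(0,1/2)$, and let $\eta$ be sufficiently small, $n\ge\eta^{-\delta}$, and $T\ge\eta^{-1/2}$. Then finding such a schedule with probability $2/3$ requires $n\eta^{-1/2+\delta}$ queries.

*Proof.* For the upper bound, let $s=\lceil\eta^{-1/2}\rceil$. For each resource $i$, query $C_i(1)$ and consider each range $[a,\min\{2a,U_i\}]$, where $a<U_i$ is a power of two. The marginal costs in this range lie in $[0,C_i(a)/a]$.

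Cut the range into at most $s$ segments of length at most $\lceil a/s\rceil$. With $s$ binary searches, add cuts so that the marginal costs within a segment differ by at most $C_i(a)/(as)$. Query all segment ends. This takes $O(s\log T)$ queries per range.

Linear interpolation on a segment has error at most

$$\big(\lceil a/s\rceil-1\big)\frac{C_i(a)}{as}\le\eta\,C_i(a).$$

The interpolant $\tilde C_i$ therefore satisfies $\tilde C_i\le C_i\le(1+\eta)\tilde C_i$. An optimal schedule for the interpolants is $(1+\eta)$-approximate, and it remains so when the nonnegative costs of the lower limits are added back.

For the lower bound, take the instances of Theorem 1 with $T_1=\lfloor\eta^{-1/2}\rfloor$ tasks, and pad them to $T$ tasks as before. Each $I_{p,h}$ has integer costs and optimum $V-1<T_1^2\le1/\eta$. Every $(1+\eta)$-approximate schedule of $I_{p,h}$ is thus optimal.

The proof of Theorem 1 uses correctness only on these instances. It gives at least $nT_1^{1-\delta}\ge n\eta^{-1/2+\delta}$ queries for small $\eta$. ∎

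## 6 Concluding Remarks

**Table 2.** Scheduling with decreasing marginal costs and upper limits. The lower bounds hold for every fixed $\delta>0$, in the ranges of Theorems 1 and 3.

| Measure | MarDec [1] | Upper bound | Lower bound |
|---|---|---|---|
| Time, exact | $O(Tn^2)$ | $O(nT\log n)$ | $nT^{1-\delta}$ |
| Queries, exact | $O(nT)$ | $O(nT/2^{c\sqrt{\log(T/n)}})$ | $nT^{1-\delta}$ |
| Queries, ratio $1+\eta$ | – | $O(n\eta^{-1/2}\log^2T)$ | $n\eta^{-1/2+\delta}$ |

We asked how far the algorithm of [1] for decreasing marginal costs with upper limits can be improved. Table 2 gives the answer. When $n=T^\beta$ for a fixed $\beta\in(0,1)$, both the time complexity and the query complexity are $nT^{1\pm o(1)}$. In this range, concavity saves more than any polylogarithmic factor in queries, but less than any polynomial factor.

The lower bound is asymptotic, and its threshold on $T$ grows very quickly as $\delta$ decreases. It concerns costs that are measured or tabulated, and it does not apply to costs known to follow a formula with few parameters.

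Two questions remain open. The first is whether the saving $2^{\Theta(\sqrt{\log(T/n)})}$ of Theorem 2 is the best possible. The second is whether $T^{1-o(1)}$ queries are still necessary when $n$ is only polylogarithmic in $T$.
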